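# Convexifying the likelihood of variances in non-orthogonal time series linear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all identifiable finite discrete spectrum linear regression models (FDSLRMs) in which maximum likelihood (ML) or restricted maximum likelihood (REML) estimation of variances becomes a convex problem after a data-independent change of parameters. Such a change was known for orthogonal models. To every design we attach a number $\theta$, the value of a small semidefinite program, and prove that a convexifying change exists if and only if $\theta\le2$. In that case an explicit transformation gives a strictly convex problem. For $\theta>2$ the likelihood of a few independent realizations has, with positive probability, a local maximum which is not global. With at most two variances besides the noise, $\theta\le2$ is also the exact condition for the likelihood of every single realization to be unimodal. With three variances it is not. We apply the criterion to seasonal models, to non-Fourier frequencies and to unbalanced one-way layouts.

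## 1 Introduction

Forecasting by kriging requires estimates of the variances in the underlying model. In the FDSLRM of Štulajter [16], the time series is

$$X(t)=\sum_{i=1}^k\beta_if_i(t)+\sum_{j=1}^qY_jv_j(t)+w(t),$$

where $f_i,v_j$ are known functions, $Y_j$ are uncorrelated centred random amplitudes and $w$ is white noise uncorrelated with them. The negative Gaussian loglikelihood is not convex in the variances.

Hančová, Vozáriková, Gajdoš and Hanč [6, Props. 5–7] found a bijective transformation which makes (RE)ML strictly convex when the design is *orthogonal*. The Karush–Kuhn–Tucker (KKT) conditions then identify the estimate. Orthogonality is fragile, however. A trigonometric model generally loses it when a frequency leaves the Fourier grid or when one observation is appended.

Our goal is to answer the following question: *for which designs does any convexifying transformation exist?*

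The answer is shortest for REML. Let $R$ be the matrix of cosines between the vectors $(v_j(1),\dots,v_j(n))'$ after the trend has been projected out, and let $J$ be the matrix of ones. A convexifying transformation exists exactly when some **diagonal** matrix $\Lambda$ satisfies

$$R\circ R+\frac{J}{n-k}\ \preceq\ \Lambda\ \preceq\ 2R, \tag{1.1}$$

where $\circ$ is the entrywise product. Moreover, if any transformation works, then the one from [6] works after its constants are changed.

Section 2 fixes the model and reviews earlier work. Section 3 introduces the index $\theta$. Section 4 contains the main theorems, Section 5 their applications and Section 6 the conclusions. Proofs are collected in the Appendix.

## 2 Theoretical bases

### 2.1 The mixed model and its likelihoods

A Gaussian observation of length $n$ follows the linear mixed model

$$X=F\beta+VY+w,\qquad \operatorname{rank}(F\ V)=k+q<n .$$

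The rank condition is the identifiability assumption of [6].

We allow amplitudes to share a variance, as the sine and cosine of one frequency do in a stationary model. The columns of $V$ are therefore split into $l$ nonempty groups of sizes $q_j$. Let $E_j$ be the $q\times q$ coordinate projector of group $j$, and write $D_u=\sum_ju_jE_j$ for $u\in\mathbb R^l$. Then

$$\operatorname{Cov}X=\Sigma_\nu=\nu_0(I_n+VD_\gamma V'),\qquad \gamma_j=\nu_j/\nu_0,\qquad \nu\in\Upsilon=(0,\infty)\times[0,\infty)^l .$$

The model of [6] is the case $q=l$. It is orthogonal if $F'V=0$ and $V'V$ is diagonal.

Let $M_F$ be the projector onto the orthogonal complement of the columns of $F$. Using the Gram matrix $G=V'V$ and the Schur complement $W=V'M_FV$, put

$$(A,n^*)=(G,\,n)\ \text{ for ML},\qquad (A,n^*)=(W,\,n-k)\ \text{ for REML}.$$

In both cases $0\prec W\preceq A\preceq G$ and $q<n^*$. We write

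$$A_\gamma=(A^{-1}+D_\gamma)^{-1},\qquad W_\gamma=(W^{-1}+D_\gamma)^{-1}.$$

For a realization $x$, let $y=W^{-1}V'M_Fx$, $S=yy'$ and $s=x'M_Fx-y'Wy$. The residual sum of squares $s$ is positive almost surely. Up to a constant, minus twice the (RE)ML loglikelihood, with $\beta$ eliminated, is

$$f(\nu)=h(\nu)+\frac{s+\operatorname{tr}(SW_\gamma)}{\nu_0},\qquad h(\nu)=n^*\ln\nu_0-\ln\det A_\gamma . \tag{2.1}$$

To check this, write $M_F=KK'$ with $K'K=I_{n-k}$. The determinants of $\Sigma_\nu$ (for ML) and of $K'\Sigma_\nu K$ (for REML) equal $\nu_0^{n^*}\det(I+AD_\gamma)$. The quadratic term of both likelihoods is $x'K(K'\Sigma_\nu K)^{-1}K'x=(s+y'W_\gamma y)/\nu_0$.

For $r$ independent realizations, each with its own $\beta$, we average the objectives. This gives (2.1) with $s$ and $S$ replaced by their averages. Every pair with $s>0$, $S\succeq0$ and $\operatorname{rank}S\le r$ arises in this way: take $x_i=Vy_i+e$, with $e$ orthogonal to $(F\ V)$.

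A *KKT point* is a $\nu\in\Upsilon$ with $\partial_0f=0$, $\partial_jf\ge0$ and $\nu_j\partial_jf=0$ for $j\ge1$. A local maximum of the likelihood on $\Upsilon$ is *spurious* if it is not global.

**Definition.** The (RE)ML problem is *convexifiable* if there is a homeomorphism $\varphi$ of a convex set onto $\Upsilon$, depending only on the design, such that $f\circ\varphi$ is convex for almost every single realization $x$.

*Remark 1.* REML depends on $V$ only through the matrices $M_FVE_jV'M_F$, each of which can be factored with full column rank. For REML it therefore suffices that their column spaces are nonzero, linearly independent and of total dimension less than $n-k$. This covers one-way layouts and connected additive two-way layouts with residual degrees of freedom.

### 2.2 Earlier work

Convex parametrizations are classical when the covariance matrices fill the positive definite part of a quadratic subspace, since their inverses then do so too (Seely [14], Jensen [8]). The orthogonal FDSLRM spans such a subspace, and [6] also handles the non-negativity constraints. For general linear covariance models, Zwiernik, Uhler and Richards [19] obtain concavity on a data-dependent region, with guarantees when there are many replicates.

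Multiple maxima in unbalanced mixed models are documented in [5, 7], and in other linear covariance models in [17]. Gross, Drton and Petrović [5] count the complex solutions of the one-way likelihood equations, and Grządziel [4] bounds their number for two variance components. The ML objective with $k=0$ is also the nonconvex cost of sparse Bayesian learning [18]. We know of no earlier necessary and sufficient design condition for convexifiability, or for unimodality under all data.

Our proofs borrow the following ideas.

- The form of transformation (4.1) comes from [6].
- Choosing a diagonal lower bound of a quadratic form by semidefinite programming appears in integer programming [3] and in penalized regression [15].
- The Gaussian rounding behind the constant $\pi$ follows Nesterov [12].
- Deducing uniqueness from the nature of all critical points is in the spirit of [9].

## 3 The convexity index

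### 3.1 Definition and computational form

Define

$$a_j=\operatorname{tr}(AE_j),\qquad H_{ij}=\operatorname{tr}(AE_iAE_j)+\frac{a_ia_j}{n^*}. \tag{3.1}$$

The $l\times l$ matrix $H$ is positive definite and all its entries are positive. The *convexity index* $\theta$ is the optimal value of the semidefinite program

$$\begin{array}{ll}\textit{minimize}& t\\ \textit{subject to}& H\preceq\operatorname{diag}\{a_j\mu_j\},\quad D_\mu\preceq tW,\end{array} \tag{3.2}$$

with variables $t\in\mathbb R$ and $\mu\in\mathbb R^l$. It does not change when all columns of one group are multiplied by the same nonzero constant.

The minimum is attained (see the Appendix). Hence $\theta\le2$ means that some $\delta\in(0,\infty)^l$ satisfies

$$D_\delta\preceq W,\qquad H\preceq2\operatorname{diag}\{a_j\delta_j\}. \tag{3.3}$$

For REML with $q=l$, this is (1.1).

### 3.2 Basic properties

**Proposition 1 (dual form and bounds).** *For a $q\times q$ matrix $Z\succeq0$, put $\xi_j(Z)=\sqrt{\operatorname{tr}(ZE_j)/a_j}$.*

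1. *We have*
$$\theta=\max_{Z\succeq0,\ Z\ne0}\ \frac{\xi(Z)'H\xi(Z)}{\operatorname{tr}(WZ)}. \tag{3.4}$$
*The maximum is attained at a matrix whose rank $r$ satisfies $r(r+1)/2\le l$.*
2. *The following bound holds, with equality when $l=1$:*
$$\theta\le\frac1{\lambda_{\min}(W)}\left(\max_j\frac{\operatorname{tr}(E_jA^2)}{a_j}+\frac{\operatorname{tr}A}{n^*}\right). \tag{3.5}$$
3. *We have $\theta\ge1+q/n^*$, with equality for every orthogonal FDSLRM.*

*Proof.* See the Appendix.

Since $q<n^*$, orthogonal designs lie strictly below the threshold 2.

*Remark 2.* Let $q=l\ge2$ and $A=W=(1-\rho)I+\rho J$. In (3.4), take for $Z$ the projector onto the lowest eigenspace of $W$. It has constant diagonal, so (3.5) is attained:

$$\theta=\frac{1+(l-1)\rho^2+l/n^*}{\min\{1-\rho,\ 1+(l-1)\rho\}}. \tag{3.6}$$

For two columns, $\theta\le2$ reads $|\rho|\le\sqrt{2-2/n^*}-1$. For $\rho=1/(2\sqrt l)$, $l\ge25$ and $n^*\ge2l$, we get $\theta<2$, although the condition number of $W$ exceeds $\sqrt l/2$. The criterion thus admits arbitrarily ill-conditioned designs.

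## 4 Convexification of (RE)ML

### 4.1 The general case

For $\delta\in(0,\infty)^l$, consider the transformation

$$d_0=\frac1{\nu_0},\qquad d_j=\frac{\nu_j}{\nu_0(\nu_0+\delta_j\nu_j)},\quad j=1,\dots,l. \tag{4.1}$$

It maps $\Upsilon$ diffeomorphically onto the convex set $\{d:\ 0\le\delta_jd_j<d_0 \text{ for all } j\}$. In [6], $\delta_j$ is the squared norm of the $j$-th column of $V$.

Condition (3.3) involves only the white noise model $\gamma=0$. The main step is to show that it propagates to the whole parameter space. Let $a_j(\gamma)$ and $H(\gamma)$ be given by (3.1) with $A_\gamma$ in place of $A$, and put

$$\delta_j(\gamma)=(\delta_j^{-1}+\gamma_j)^{-1},\qquad Q(\gamma)=2\operatorname{diag}\{a_j(\gamma)\delta_j(\gamma)\}-H(\gamma).$$

**Lemma 1 (propagation).** *If (3.3) holds, then $Q(\gamma)\succeq0$ on $[0,\infty)^l$ and $Q(\gamma)\succ0$ on $(0,\infty)^l$.*

**Theorem 1 (exact criterion for convexifiability).** *For each of ML and REML, the following statements are equivalent.*

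1. *$\theta\le2$.*
2. *For some $\delta$, transformation (4.1) makes $f$ strictly convex for all data.*
3. *The problem is convexifiable.*
4. *For every number of realizations and all data with $s>0$, the likelihood has no spurious local maximum.*

*When they hold, every solution $\delta$ of (3.3) works in statement 2. For $s>0$ there is then exactly one KKT point, and it is the (RE)ML estimate.*

The necessity of $\theta\le2$ follows from a more precise result.

**Theorem 2 (spurious maxima at white noise).** *Let $\theta>2$. For some $r$ with $r(r+1)/2\le l$, there is a nonempty open set of samples $(x_1,\dots,x_r)$ on which the best fit with $\nu_1=\dots=\nu_l=0$ is a strict spurious local maximum. If $\theta>\pi$, one can take $r=1$.*

*Proofs.* See the Appendix.

An open set of samples has positive probability under every value of the parameters.

*Remark 3.* The proof that statement 3 implies $\theta\le2$ uses only that $\varphi$ is continuous and onto. Non-injective parametrizations therefore convexify no further designs.

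### 4.2 One realization

Time series usually come as a single realization. For $l\le2$, the bound in Theorem 2 forces $r=1$, which gives the following.

**Corollary 1 (exact criterion for unimodality).** *Let $l\le2$. The likelihood has a unique local maximum for every single realization with $s>0$ if and only if $\theta\le2$.*

For arbitrary $l$, uniqueness holds when $\theta\le2$ and fails for some realizations when $\theta>\pi$. The restriction on $l$ in Corollary 1 cannot be dropped.

**Proposition 2 (unimodal but not convexifiable).** *Let $k=0$, $n=24$, $q=l=3$ and $V'V=\frac23I+\frac13J$. Then $\theta=97/48>2$, yet every single realization with $s>0$ has exactly one KKT point.*

*Proof.* See the Appendix.

## 5 Applications

### 5.1 Trigonometric models

Let the columns of $(F\ V)$ be distinct functions from the list

$$1,\quad \cos\pi t,\quad \sqrt2\cos\omega t,\quad \sqrt2\sin\omega t\qquad(0<\omega<\pi),$$

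observed at $t=1,\dots,n$. The grouping is arbitrary. The factor $\sqrt2$ is immaterial when the groups are single columns or sine–cosine pairs.

**Corollary 2 (seasonal and separated frequencies).** *Both ML and REML are convexifiable in each of the following cases.*

1. *All frequencies are multiples of $2\pi/T$ for an integer $T\ge2$, and $n\ge2T$. For no $T$ can the bound $2T$ be replaced by $2T-1$.*
2. *The distinct points $e^{\pm i\omega}$, taken over all frequencies $\omega\in[0,\pi]$ of the model, are at angular distance at least $8\pi/n$ from each other.*

*Proof.* See the Appendix.

So two complete seasons, or a spacing of four Fourier steps, suffice for any number of harmonics.

**Tourism.** The tourism model of [6] has $k=q=3$ and period 76, and it is orthogonal for the observed length $n=76$. It remains convexifiable for every $n\ge76$.

Indeed, Corollary 2 covers $n\ge152$. The random part has period 4, so $A\preceq4\lceil n/4\rceil I$ and $\operatorname{tr}A/n^*\le3n/(n-3)<4$. For $76\le n\le148$ we have $W\succeq76I$, and (3.5) gives $\theta<2$. For $149\le n\le151$, we delete at most three rows of squared norm at most 8 from the design with $n=152$. Then $W\succeq128I$, and again $\theta<2$.

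### 5.2 The unbalanced one-way layout

Consider REML for $m\ge2$ random groups of sizes $n_1,\dots,n_m$, with a common mean and $n=\sum n_i>m$. Let $\lambda_1\le\dots\le\lambda_{m-1}$ be the nonzero eigenvalues of $\operatorname{diag}\{n_i\}-(n_in_j/n)_{i,j}$. Remark 1, Proposition 1(2) and Corollary 1 give the following.

**Corollary 3 (one-way layout).** *The restricted likelihood has a unique local maximum for all data with $s>0$ if and only if*

$$\frac{\sum_i\lambda_i^2}{\sum_i\lambda_i}+\frac{\sum_i\lambda_i}{n-1}\le2\lambda_1 .$$

By interlacing, the $\lambda_i$ lie between the smallest and the largest group size, and $\sum\lambda_i\le n-1$. It is therefore sufficient that $\max n_i<2\min n_i$. Table 1 shows that this is far from necessary. Its first row is the unbalanced dyestuff design, for which [5] verified uniqueness for the observed data.

**Table 1.** Convexity index of some one-way layouts.

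| group sizes | $\theta$ | unimodal for all data |
|---|---|---|
| 3, 4, 5, 5, 5, 5 | 1.71 | yes |
| one group of 50, ten of 5 | 2.85 | no |
| one group of 50, eighty of 5 | 2.01 | no |
| one group of 50, ninety of 5 | 1.95 | yes |

In the first row the eigenvalues are $5,5,5$ and $(199\pm\sqrt{721})/54$. In the other rows, with $b$ groups of size 5, they are $5$ with multiplicity $b-1$, and $50(b+1)/(b+10)$.

## 6 Conclusions

Convexifiability of (RE)ML in an identifiable FDSLRM is decided by one semidefinite program. Its size does not depend on $n$, and it can be solved before any data are collected. When $\theta\le2$, every algorithm which reaches a KKT point has found the global maximum, in whichever of the usual parametrizations it works.

Two questions remain open. The first is a finite criterion for unimodality under a single realization when $l\ge3$ and $2<\theta\le\pi$. The second is the extension to random effects with linearly dependent column spaces, such as nested designs.

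## Appendix

### The convexity index

*Proof of Proposition 1.* (1) The Lagrange dual of (3.2) maximizes $\operatorname{tr}(HC)$ over $C\succeq0$ and $Z\succeq0$, subject to $\operatorname{tr}(WZ)=1$ and $a_jC_{jj}=\operatorname{tr}(ZE_j)$. Both programs are strictly feasible, so their values are equal and attained [2, Sec. 5.9]. Since $H_{ij}>0$ and $C_{ij}\le\sqrt{C_{ii}C_{jj}}$, the best $C$ for a given $Z$ is $\xi(Z)\xi(Z)'$. This proves (3.4).

Now fix the $l$ traces $\operatorname{tr}(ZE_j)$ at their values for an optimal $Z$, and minimize $\operatorname{tr}(WZ)$ over the resulting compact convex set. The minimum is attained at an extreme point. An extreme point of a section of the positive semidefinite cone by $l$ linear equations has rank $r$ with $r(r+1)/2\le l$ [1, 13].

(2) The entries of $H$ are non-negative, so $H\preceq\operatorname{diag}\{\sum_iH_{ji}\}$. The row sums are $\operatorname{tr}(E_jA^2)+a_j\operatorname{tr}A/n^*$. Take every $\mu_j$ equal to the bracket in (3.5). For $l=1$ this is the smallest feasible $\mu$.

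(3) Put $u_j=q_j/a_j$. Since $\operatorname{tr}(AE_jAE_j)\ge a_j^2/q_j$, we have $u'Hu\ge q+q^2/n^*$. A feasible pair $(t,\mu)$ satisfies $\mu_jq_j\le t\operatorname{tr}(WE_j)\le ta_j$, whence $u'Hu\le\sum a_j\mu_ju_j^2\le tq$. An orthogonal model can be scaled to $A=W=I$, and then (3.5) gives equality. ∎

### Propagation

*Proof of Lemma 1.* From $D_\delta\preceq W\preceq A$ we obtain $D_{\delta(\gamma)}\preceq A_\gamma$. In this proof $A,a_j,\delta_j,Q$ denote the values at $\gamma$. For $u\in\mathbb R^l$ put

$$m_j=\operatorname{tr}(E_jAD_uA),\qquad \tau=\operatorname{tr}(AD_u)/n^*.$$

Then

$$u'Qu=2\operatorname{tr}(AD_uD_\delta D_u)-\operatorname{tr}(AD_uAD_u)-n^*\tau^2,\qquad (Qu)_j=2a_j\delta_ju_j-m_j-a_j\tau .$$

Fix $j$, and let a dot denote differentiation in $\gamma_j$. We have $\dot A=-AE_jA$ and $\dot\delta_j=-\delta_j^2$, while the other $\delta_i$ are constant. Introduce the positive semidefinite form $\langle B_1,B_2\rangle=\operatorname{tr}\big(B_1'(A-D_\delta)B_2\big)$ and the matrix $B=D_uAE_j$. Differentiation at fixed $u$ gives

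$$\tfrac12u'\dot Qu=\langle B,B\rangle-a_j\delta_j^2u_j^2+\tau m_j .$$

Moreover,

$$\langle E_j,B\rangle=m_j-a_j\delta_ju_j,\qquad \langle E_j,E_j\rangle=a_j-q_j\delta_j<a_j .$$

By the Cauchy–Schwarz inequality, $\langle B,B\rangle\ge(m_j-a_j\delta_ju_j)^2/a_j$. Substituting,

$$\tfrac12u'\dot Qu\ \ge\ \frac{m_j^2}{a_j}-2m_j\delta_ju_j+\tau m_j\ =\ -\frac{m_j}{a_j}(Qu)_j . \tag{A.1}$$

The inequality is strict unless $m_j=a_j\delta_ju_j$.

Let $\gamma_j$ increase over a bounded interval. Let $u$ solve the linear differential equation $\dot u_j=m_j/a_j$, $\dot u_i=0$ for $i\ne j$, with an arbitrary terminal value. By (A.1), the total derivative of $u'Qu$ is

$$u'\dot Qu+2\frac{m_j}{a_j}(Qu)_j\ge0 .$$

Hence $Q\succeq0$ at the start of the interval implies $Q\succeq0$ at its end. Starting from $Q(0)\succeq0$ and increasing the coordinates one at a time proves the first claim.

Now let all $\gamma_j$ be positive, and suppose $Qu=0$. The non-negative function $u'Q(\cdot)u$ has an interior minimum at $\gamma$. Both sides of (A.1) therefore vanish for every $j$, which forces $m_j=a_j\delta_ju_j$. The equation $(Qu)_j=0$ then gives $m_j=a_j\tau$. Multiplying by $u_j$ and summing,

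$$\operatorname{tr}(N^2)=(\operatorname{tr}N)^2/n^*,\qquad N=A^{1/2}D_uA^{1/2}.$$

But $(\operatorname{tr}N)^2\le q\operatorname{tr}(N^2)$ and $q<n^*$. Thus $N=0$ and $u=0$. ∎

### Spurious maxima

At fixed $\gamma$, the function $f$ has a single stationary point in $\nu_0$, namely its minimizer $(s+\operatorname{tr}SW_\gamma)/n^*$. Up to a constant, the minimum is

$$g(\gamma)=-\ln\det A_\gamma+n^*\ln\big(s+\operatorname{tr}(SW_\gamma)\big).$$

KKT points and local minimizers of $f$ correspond to those of $g$ on $[0,\infty)^l$. For $s>0$ the sublevel sets of $g$ are compact, because $g\ge\ln\det(A^{-1}+D_\gamma)+n^*\ln s$.

With $U=n^*W_\gamma SW_\gamma/(s+\operatorname{tr}SW_\gamma)$, differentiation gives

$$\partial_jg=a_j(\gamma)-\operatorname{tr}(UE_j), \tag{A.2}$$

$$u'(\nabla^2g)u=2\operatorname{tr}(UD_uW_\gamma D_u)-\operatorname{tr}(A_\gamma D_uA_\gamma D_u)-\frac{(\operatorname{tr}UD_u)^2}{n^*}. \tag{A.3}$$

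*Proof of Theorem 2.* Suppose that $Z\succeq0$ has rank at most $r$ and that $\xi=\xi(Z)$ satisfies

$$\xi'H\xi>2\operatorname{tr}(WZ). \tag{A.4}$$

By Proposition 1, such a $Z$ exists with $r(r+1)/2\le l$. Perturbing a $q\times r$ factor of $Z$, we may assume that all $\xi_j>0$.

Put $U_0=D_\xi^{-1}ZD_\xi^{-1}$, so that $\operatorname{tr}(U_0E_j)=a_j$. Let $b=\operatorname{tr}(U_0W^{-1})$ and $c_*=\min\{1,n^*/b\}$. For $0<c\le c_*$, consider the data

$$S=c\,W^{-1}U_0W^{-1},\qquad s=n^*-cb .$$

At $\gamma=0$ we have $s+\operatorname{tr}(SW)=n^*$ and $U=cU_0$. By (A.2), $\partial_jg(0)=(1-c)a_j$.

We claim that for $c=c_*$ some $\tilde\gamma\ge0$ has $g(\tilde\gamma)<g(0)$.

- If $b<n^*$, then $c_*=1$ and $\nabla g(0)=0$. By (A.3) and (A.4), the second derivative in the feasible direction $\xi$ is $2\operatorname{tr}(WZ)-\xi'H\xi<0$.
- If $b\ge n^*$, then $s=0$, and $g(t,\dots,t)=(q-n^*)\ln t+O(1)\to-\infty$ as $t\to\infty$.

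By continuity, for $c$ slightly below $c_*$ we have

$$s>0,\qquad \partial_jg(0)>0\ \text{ for all }j,\qquad g(\tilde\gamma)<g(0).$$

Thus $0$ is a strict local minimizer which is not global. These data come from $r$ realizations, and the strict inequalities persist on a neighbourhood of that sample.

Now let $\theta>\pi$. Take an optimal $Z$ in (3.4), draw $z\sim\mathcal N(0,Z)$ and put $\zeta=\xi(zz')$. In distribution, $\|E_jz\|^2=\sum_i\alpha_i\eta_i^2$, where the $\eta_i$ are standard normal, $\alpha_i\ge0$ and $\sum\alpha_i=\operatorname{tr}(ZE_j)$. Concavity of the square root gives $\mathrm E\zeta_j\ge\sqrt{2/\pi}\,\xi_j(Z)$. Since $H$ is positive definite with positive entries,

$$\mathrm E\,\zeta'H\zeta\ge(\mathrm E\zeta)'H(\mathrm E\zeta)\ge\tfrac2\pi\,\theta\operatorname{tr}(WZ)>2\,\mathrm E\,z'Wz .$$

Hence some $zz'$ satisfies (A.4), and the construction above works with $r=1$. ∎

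### The criterion

*Proof of Theorem 1.* Assume statement 1 and let $\delta$ satisfy (3.3). We use the coordinates

$$p_0=d_0,\qquad p_j=d_0-\delta_jd_j=(\nu_0+\delta_j\nu_j)^{-1}.$$

They are linear in $d$ and range over $0<p_j\le p_0$. In these coordinates,

$$\gamma_j=(p_0/p_j-1)/\delta_j,\qquad \delta_j(\gamma)=\delta_jp_j/p_0 .$$

*The data term is convex.* Write $D_\delta^{-1}-W^{-1}=LL'$, and put $P=\sum_j\delta_jp_jE_j$. By the Woodbury formula,

$$p_0W_\gamma=(P^{-1}-LL'/p_0)^{-1}=P+PL(p_0I-L'PL)^{-1}L'P .$$

Here $p_0I-L'PL\succ0$, because $P^{-1}-LL'/p_0\succ0$. The function $(z,C)\mapsto z'C^{-1}z$ is jointly convex for $C\succ0$ [2, Sec. 3.1.7], and $P$ is linear in $p$. Hence $p_0\,y'W_\gamma y$ is convex for every $y$, and so is $sp_0+p_0\operatorname{tr}(SW_\gamma)$.

*The term $h$ is convex.* Let dots denote derivatives along a straight line in $p$. Put $\varepsilon_j=\dot p_j/p_j$ for $0\le j\le l$, and $u=\dot\gamma$. Then

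$$u_j=\frac{\varepsilon_0-\varepsilon_j}{\delta_j(\gamma)},\qquad \dot u_j=-2\varepsilon_ju_j=2\delta_j(\gamma)u_j^2-2\varepsilon_0u_j .$$

Therefore

$$\begin{aligned}\ddot h&=n^*\varepsilon_0^2+\sum_ja_j(\gamma)\dot u_j-\operatorname{tr}(A_\gamma D_uA_\gamma D_u)\\&=n^*\Big(\varepsilon_0-\frac{a(\gamma)'u}{n^*}\Big)^2+u'Q(\gamma)u,\end{aligned}$$

which is non-negative by Lemma 1.

*The convexity is strict.* Otherwise $\ddot h=0$ at an inner point of a nondegenerate segment. There $Q(\gamma)u=0$ and $n^*\varepsilon_0=a(\gamma)'u$. We have $u\ne0$, since $u=0$ would give $\dot p=0$.

The off-diagonal entries of $Q$ are strictly negative. Thus $|u|'Q|u|\le u'Qu=0$, and so $Q|u|=0$. If some $u_j$ were zero, $(Q|u|)_j$ would be negative. Hence every $\dot\gamma_j$ is nonzero. At an inner point of the segment this forces every $\gamma_j>0$, and then $Q(\gamma)\succ0$ by Lemma 1, a contradiction. This proves statement 2.

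Statement 2 clearly implies statements 3 and 4. For $s>0$ a global minimizer exists, and it is a KKT point. At any KKT point, $f$ has a non-negative derivative along every smooth curve into $\Upsilon$. This includes the straight lines in $d$, so by strict convexity the point is the unique minimizer.

Finally, let $\theta>2$. Statement 4 fails by Theorem 2. Suppose that $\varphi$ convexifies the problem. In the open set of Theorem 2, choose a sample all of whose members avoid the exceptional null set. Its objective composed with $\varphi$ is an average of convex functions. Yet any preimage of the spurious point is a local minimizer which is not global. So statement 3 fails too. ∎

### A unimodal model which is not convexifiable

*Proof of Proposition 2.* The value of $\theta$ follows from (3.6). Here $A=W$ and $W^{-1}=\frac32(I-\frac15J)$. Thus

$$W_\gamma=\tfrac23(D_p+\eta pp'),\qquad p_j=(1+\tfrac23\gamma_j)^{-1}\le1,\qquad \eta=\Big(5-\sum_jp_j\Big)^{-1}\le\tfrac12 .$$

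The correlation matrix $R$ of $W_\gamma$ therefore has off-diagonal entries $b_ib_j$, where $b_j>0$ and $b_j^2=\eta p_j/(1+\eta p_j)\le\frac13$.

Let $\gamma$ be a KKT point. For one realization $U=vv'$. Let $u\ne0$ be supported on the indices with $\partial_jg=0$, for which $v_j^2=a_j(\gamma)$. Put $z_j=u_jv_j\sqrt{a_j(\gamma)}$ and $\zeta_j=b_jz_j$, so that $|z_j|=|u_j|a_j(\gamma)$. By (A.3),

$$\begin{aligned}u'(\nabla^2g)u&\ge2z'Rz-|z|'(R\circ R)|z|-\tfrac18\|z\|^2\\&=\sum_j\big[(1-b_j^2)^2-\tfrac18\big]z_j^2+2\Big(\sum_jb_jz_j\Big)^2-\Big(\sum_jb_j^2|z_j|\Big)^2\\&\ge\zeta'N\zeta-\tfrac13\Big(\sum_j|\zeta_j|\Big)^2,\qquad N=\tfrac{23}{24}I+2J .\end{aligned}$$

Every sign vector $\epsilon\in\{\pm1\}^3$ satisfies $\epsilon'N^{-1}\epsilon\le\frac{64}{23}+\frac8{167}<3$. By Cauchy–Schwarz, $(\epsilon'\zeta)^2<3\,\zeta'N\zeta$, so the last expression is positive. The second-order sufficient condition now shows that every KKT point is a strict local minimizer.

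Suppose there are two KKT points. Let $c$ be the least level at which they lie in one connected component $\mathcal C$ of $\{g\le c\}$. This level exists because nested compact connected sets have a connected intersection. No KKT point in $\mathcal C$ has $g=c$, since it would be isolated in $\mathcal C$.

For small $\varepsilon>0$, the continuous projected gradient step $\gamma\mapsto(\gamma-\varepsilon\nabla g)_+$ fixes the KKT points and strictly decreases $g$ elsewhere on $\mathcal C$. The image of $\mathcal C$ is compact and connected, contains both points, and satisfies $\max g<c$. This contradicts the choice of $c$. ∎

### Trigonometric models

*Proof of Corollary 2.* Let $\Gamma$ be the Gram matrix of $(F\ V)$. Since $G$ is a principal block of $\Gamma$ and $W^{-1}$ is a principal block of $\Gamma^{-1}$,

$$\lambda_{\min}(\Gamma)I\preceq W\preceq A\preceq\lambda_{\max}(\Gamma)I .$$

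(1) Over one period, the $T$ available harmonics form a square matrix $\Phi$ with $\Phi'\Phi=\Phi\Phi'=TI$. With $c=\lfloor n/T\rfloor\ge2$, we get $cTI\preceq\Gamma\preceq(c+1)TI$. Each row of $(F\ V)$ has squared norm at most $T$, so

$$\operatorname{tr}A\le nT-\operatorname{tr}(F'F)\le(n-k)T .$$

Now (3.5) gives $\theta\le1+2/c\le2$.

For sharpness, take $n=2T-1$, $k=0$, and all $T$ harmonics in one group. The eigenvalues of $W$ are $2T$, with multiplicity $T-1$, and $T$. Equality in (3.5) gives $\theta=3-1/(2T-1)>2$.

(2) If there is only one point $e^{\pm i\omega}$, the model is orthogonal. Otherwise the spacing implies $k+q\le n/4$, and hence $q/n^*\le1/4$.

We use the inequality of Montgomery and Vaughan [11]: if real numbers $x_a$ are at least $\epsilon$ apart modulo 1, then for all complex $c_a$,

$$\Big|\sum_{a\ne b}\frac{c_a\bar c_b}{\sin\pi(x_a-x_b)}\Big|\le\epsilon^{-1}\sum_a|c_a|^2 .$$

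Summing the geometric series, as in the large sieve [10], and applying this inequality to each of the two resulting terms gives

$$\Big|\sum_{t=1}^n\Big|\sum_ac_ae^{2\pi itx_a}\Big|^2-n\sum_a|c_a|^2\Big|\le\epsilon^{-1}\sum_a|c_a|^2 .$$

With our normalization, the passage from real to complex coefficients is an isometry. Taking $\epsilon=4/n$, the spectrum of $\Gamma$ lies in $[\frac34n,\frac54n]$. Consequently $A^2\preceq2nA-\frac{15}{16}n^2I$.

For $0<\omega<\pi$, the spacing of $e^{\pm i\omega}$ gives $\sin\omega\ge8/n$, so $|\sum_t\cos2\omega t|\le n/8$. Thus all diagonal entries of $A$ are at most $\frac98n$, and

$$\frac{\operatorname{tr}(E_jA^2)}{a_j}\le2n-\frac{15}{16}\cdot\frac89\,n=\frac76n,\qquad \frac{\operatorname{tr}A}{n^*}\le\frac9{32}n .$$

By (3.5), $\theta\le\frac43\left(\frac76+\frac9{32}\right)=\frac{139}{72}<2$. ∎

## References

1. Barvinok, A.: Problems of distance geometry and convex properties of quadratic maps. Discrete Comput. Geom. 13 (1995)
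2. Boyd, S., Vandenberghe, L.: Convex Optimization. Cambridge University Press (2004)
3. Frangioni, A., Gentile, C.: SDP diagonalizations and perspective cuts for a class of nonseparable MIQP. Oper. Res. Lett. 35 (2007)
4. Grządziel, M.: On the maximum likelihood degree of linear mixed models with two variance components. arXiv:1608.08789
5. Gross, E., Drton, M., Petrović, S.: Maximum likelihood degree of variance component models. Electron. J. Stat. 6 (2012)
6. Hančová, M., Vozáriková, G., Gajdoš, A., Hanč, J.: Estimating variances in time series linear regression models using empirical BLUPs and convex optimization. arXiv:1905.07771
7. Henn, L., Hodges, J.S.: Multiple local maxima in restricted likelihoods and posterior distributions for mixed linear models. Int. Stat. Rev. 82 (2014)
8. Jensen, S.T.: Covariance hypotheses which are linear in both the covariance and the inverse covariance. Ann. Statist. 16 (1988)
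9. Mäkeläinen, T., Schmidt, K., Styan, G.P.H.: On the existence and uniqueness of the maximum likelihood estimate of a vector-valued parameter in fixed-size samples. Ann. Statist. 9 (1981)
10. Montgomery, H.L.: The analytic principle of the large sieve. Bull. Amer. Math. Soc. 84 (1978)
11. Montgomery, H.L., Vaughan, R.C.: Hilbert's inequality. J. London Math. Soc. (2) 8 (1974)
12. Nesterov, Yu.: Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw. 9 (1998)
13. Pataki, G.: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res. 23 (1998)
14. Seely, J.: Quadratic subspaces and completeness. Ann. Math. Statist. 42 (1971)
15. Selesnick, I.W., Bayram, İ.: Sparse signal estimation by maximally sparse convex optimization. IEEE Trans. Signal Process. 62 (2014)
16. Štulajter, F.: Predictions in Time Series Using Regression Models. Springer (2002)
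17. Sturmfels, B., Timme, S., Zwiernik, P.: Estimating linear covariance models with numerical nonlinear algebra. arXiv:1909.00566
18. Wipf, D., Nagarajan, S.: A new view of automatic relevance determination. Adv. Neural Inf. Process. Syst. 20 (2008)
19. Zwiernik, P., Uhler, C., Richards, D.: Maximum likelihood estimation for linear Gaussian covariance models. J. R. Stat. Soc. B 79 (2017)
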